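\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{question}[theorem]{Question}
\newtheorem{atheorem}{Theorem}
\renewcommand{\theatheorem}{\Alph{atheorem}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\LR}{\textsc{lr}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{List size versus accuracy for half-spaces\\ via a robust sphere covering theorem and lossless boosting}
\author{Claude}
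\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal list size for replicably learning half-spaces in $\R^d$ lies between $\lceil d/2\rceil+1$ and $d$. We determine how it depends on the accuracy in two standard models.

Under the uniform distribution, a learner with error $(1-\alpha)/2$ needs list size $d-\Theta(1/\alpha)$, until the minimum $\lceil d/2\rceil+1$ is reached at $\alpha=\Theta(1/d)$. The lower bound comes from a new sphere covering theorem, proved by Morse theory. In it, hemispheres are replaced by sets of half-spaces that correlate with an arbitrary function.

For distribution-free learning with a margin, accuracy is free. For every dimension and all but finitely many margins, any list size attained at some error below $1/2$ is attained at every positive error. The optimal list size is determined by the Urysohn widths of the sphere. As the margin decreases from $1$, it climbs a staircase that begins $\lceil d/2\rceil+1$, $\lceil 2d/3\rceil+1$, $\lceil 3d/4\rceil+1$, $\lceil 4d/5\rceil+1$.
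\end{abstract}

\section{Introduction}

A learning algorithm is list replicable if, on each data distribution, it almost always returns one of a few accurate hypotheses \cite{CMY,DPVV}. A learner that only has to beat random guessing has many more hypotheses to choose from, so one might expect it to manage with a shorter list. Chase, Chornomaz, Moran, and Yehudayoff \cite{CCMY} limited this saving with their local Borsuk--Ulam theorem. For half-spaces in $\R^d$, it gives a lower bound of $\lceil d/2\rceil+1$ at every accuracy, against an upper bound of $d$ \cite{margin}.

Blondal, Hatami, Hatami, Lalov, and Tretiak \cite{source} removed the factor of two whenever the targets served by one hypothesis fit in an open hemisphere. This covers learners that output linear classifiers, and sufficiently accurate learners when the margin is below $1/\sqrt2$. They also attained the lower bound for margins extremely close to $1$, and asked how margin and accuracy govern the transition. The obstacle is that a general hypothesis can serve targets that surround the origin. We give two methods for handling such hypotheses.

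The first is a robust covering theorem. Suppose that each set of a cover consists of half-spaces that have correlation at least $\alpha$ with a common function. We show that $d-O(1/\alpha)$ of the sets intersect, and that this is optimal. Under the uniform distribution, therefore, even a learner with error $0.49$ and unrestricted hypotheses needs list size $d-O(1)$. The factor of two becomes real when the advantage drops to order $1/d$.

The second is a boosting argument that does not increase the list size. Running a weak learner for many rounds multiplies its lists. We use a fixed point of the boosting update, which involves only one call to the weak learner. Fixed points cannot in general be selected continuously. The Freudenthal suspension theorem repairs this when the list size is at least $d/2+1$, which is exactly what the local Borsuk--Ulam theorem guarantees.

It follows that the list size of large-margin half-spaces is a geometric quantity that does not involve the accuracy. We evaluate it on a sequence of margin intervals indexed by the prime powers. Its jumps are linear in $d$, so the transition asked about in \cite{source} skips long ranges of values. On the remaining intervals we obtain only upper and lower bounds.

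\paragraph{Paper organization}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} states the results next to earlier work. The covering theorem is proved in Section~\ref{sec:cover}. Section~\ref{sec:framework} contains the tools shared by the applications. Theorems~\ref{thm:A}, \ref{thm:B}, and~\ref{thm:C} are proved in Sections~\ref{sec:A}, \ref{sec:B}, and~\ref{sec:C}.

\subsection{Preliminaries}\label{sec:prelim}

Throughout, $d\ge2$, distances are Euclidean, hypotheses are measurable, and $t_+=\max(t,0)$.

\paragraph{List replicability.}
Let $\mathcal D$ be a family of distributions on $\Sd\times\{\pm1\}$, and write $\loss_\mu(h)=\Pr_{(x,b)\sim\mu}[h(x)\ne b]$. A possibly randomized rule is an \emph{$(\epsilon,L)$-list replicable learner} for $\mathcal D$ if, for each $\delta>0$, some sample size has the following property. Every $\mu\in\mathcal D$ has a list of at most $L$ hypotheses, each of loss at most $\epsilon$, that contains the output with probability at least $1-\delta$. The least such $L$ is $\LR(\mathcal D,\epsilon)$. We always take $0<\epsilon<1/2$ and call $\alpha=1-2\epsilon$ the \emph{advantage}.

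\paragraph{Half-spaces under the uniform distribution.}
For $w\in\Sd$, let $\mu_w$ be the law of $(x,\sign\inp wx)$ with $x$ uniform on $\Sd$. Let $\cU^d=\{\mu_w:w\in\Sd\}$. For $h\in L^2(\Sd)$, put
\[
\cor(h,w)=\E_x[h(x)\sign\inp wx].
\]
A hypothesis satisfies $\cor(h,w)=1-2\loss_{\mu_w}(h)$. We use the identity $\cor(\sign\inp u\cdot,w)=\frac2\pi\arcsin\inp uw$ for unit vectors $u,w$.

\paragraph{Large-margin half-spaces.}
For $\gamma\in(0,1)$, we identify the partial class $\cH^d_\gamma$ with its family of realizable distributions. These are the $\mu$ for which some $w\in\Sd$ satisfies $b\inp wx\ge\gamma$ almost surely. By compactness, this agrees with the definition through finite samples in \cite{source}.

\paragraph{Topological terminology.}
All covers are finite. The \emph{overlap} of a cover is the largest number of its sets that share a point. A partition of unity for an open cover of overlap $L$ defines a map to its \emph{nerve}, a simplicial complex of dimension $L-1$. Every open cover of a compact metric space of dimension at most $k$ has a closed refinement of overlap at most $k+1$. Define
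\[
N_d(\gamma)=\text{the least overlap of a closed cover of $\Sd$ by sets of diameter less than $2\gamma$.}
\]
This is a non-increasing function of $\gamma$ with values in $\{1,\dots,d\}$. It jumps only when $2\gamma$ is one of the \emph{Urysohn widths} of the sphere \cite{TT,AKV}.

\section{Main Results}\label{sec:main}

\subsection{A robust sphere covering theorem}

The known lower bounds for half-spaces rest on the following two statements.

\begin{theorem}[\cite{CCMY,source}]\label{thm:known}
An open cover of $\Sd$ has overlap at least $\lceil d/2\rceil+1$ if none of its sets contains an antipodal pair. It has overlap at least $d$ if each of its sets lies in an open hemisphere.
\end{theorem}

A version of the second statement for fibers of maps is attributed to Sitnikov in \cite[Section 7]{AKV}. An open hemisphere is the set of $w$ that correlate positively with a given linear function. Our theorem allows any function, at a cost that does not depend on the dimension.

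\begin{theorem}\label{thm:cover}
There is an absolute constant $C$ with the following property. Let $\alpha\in(0,1]$ and let $A_1,\dots,A_m$ be an open cover of $\Sd$. Suppose that for each $i$ there is a function $h_i$ with $\E h_i^2\le1$ and $\cor(h_i,w)\ge\alpha$ for all $w\in A_i$. Then the cover has overlap at least $d-C/\alpha$.
\end{theorem}

One function can have correlation $\alpha$ with $1/\alpha^2$ orthogonal half-spaces, so counting directions suggests a loss of $1/\alpha^2$. The improvement to $1/\alpha$ uses the absence of a quadratic term in the Hermite expansion of the sign function.

\subsection{List replicability under the uniform distribution}

The arguments of \cite{source} give list size $d$ for $\cU^d$ when $\epsilon<1/4$, or when the learner outputs linear classifiers. For general weak learners, Theorem~\ref{thm:known} gives only $\lceil d/2\rceil+1$. We determine the whole trade-off.

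\begin{atheorem}\label{thm:A}
There are absolute constants $c,C>0$ such that for all $d\ge2$ and $\epsilon\in(0,1/2)$, with $\alpha=1-2\epsilon$,
\[
\max\left\{\left\lceil\frac d2\right\rceil+1,\ d-\frac C\alpha\right\}
\le \LR(\cU^d,\epsilon)\le
\max\left\{\left\lceil\frac d2\right\rceil+1,\ d+1-\left\lfloor\frac c\alpha\right\rfloor\right\}.
\]
\end{atheorem}

Thus list size $0.99d$ forces $\alpha=O(1/d)$, while $\alpha\le2c/d$ already permits the minimum list size. The upper bound also shows that Theorem~\ref{thm:cover} is sharp up to the constant.

The first open question of \cite{source} asks whether list size can depend on accuracy. With a fixed marginal, Theorem~\ref{thm:A} shows that it can change by $\lfloor d/2\rfloor-1$. That question is posed in the distribution-free model, where half-spaces behave quite differently.

\subsection{List replicability of large-margin half-spaces}

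Recent work treats finite sign matrices \cite{signrank,Zhang}. For $\cH^d_\gamma$, the best published bounds that we know are the following.

\begin{theorem}[\cite{margin,source}]\label{thm:oldmargin}
For all $\gamma\in(0,1)$ and $\epsilon\in(0,1/2)$,
\[
\lceil d/2\rceil+1\le\LR(\cH^d_\gamma,\epsilon)\le d.
\]
The upper bound is attained if $\gamma<1/\sqrt d$, or if $\gamma<1/\sqrt2$ and $\epsilon$ is small enough in terms of $\gamma$ and $d$. The lower bound is attained if $\gamma>\gamma_0(d)$, for some $\gamma_0(d)<1$.
\end{theorem}

Our boosting theorem removes the accuracy from the problem.

\begin{atheorem}\label{thm:B}
For all $d\ge2$, $\epsilon\in(0,1/2)$, and $0<\gamma<\gamma'\le1$,
\[
N_d(\gamma')\le\LR(\cH^d_\gamma,\epsilon)\le N_d(\gamma).
\]
Hence, unless $\gamma$ is one of the finitely many jump points of $N_d$, we have $\LR(\cH^d_\gamma,\epsilon)=N_d(\gamma)$ for every $\epsilon\in(0,1/2)$.
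\end{atheorem}

To obtain explicit values, let
\[
\gamma_r=\sqrt{\frac{r}{2(r-1)}}\qquad(r\ge2).
\]
This is half the edge length of a regular simplex with $r$ vertices and circumradius one. The sequence decreases from $\gamma_2=1$ to $1/\sqrt2$.

\begin{atheorem}\label{thm:C}
Let $d\ge2$, $\gamma\in(0,1)$, and $\epsilon\in(0,1/2)$.
\begin{enumerate}
\item If $r\ge2$ is an integer and $\gamma>\gamma_{r+1}$, then $\LR(\cH^d_\gamma,\epsilon)\le\min\{d,\,d+1-\lfloor d/r\rfloor\}$.
\item If $q$ is a prime power and $\gamma<\gamma_q$, then $\LR(\cH^d_\gamma,\epsilon)\ge\min\{d,\,d+1-\lfloor d/q\rfloor\}$.
\end{enumerate}
In particular, the bounds coincide for $\gamma\in(\gamma_{q+1},\gamma_q)$.
\end{atheorem}

For $d\ge5$ and every $\epsilon$, the first four steps are
\[
\begin{array}{c|cccc}
\gamma^2 & (\frac35,\frac58) & (\frac58,\frac23) & (\frac23,\frac34) & (\frac34,1)\\[2pt]\hline
\LR(\cH^d_\gamma,\epsilon) & \lceil 4d/5\rceil+1 & \lceil 3d/4\rceil+1 & \lceil 2d/3\rceil+1 & \lceil d/2\rceil+1.
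\end{array}
\]
So the optimal $\gamma_0(d)$ is $\sqrt3/2$ for all $d\ge5$. The third open question of \cite{source} asks whether every intermediate list size occurs. Except possibly at the single margin $\sqrt3/2$, no choice of $\gamma$ and $\epsilon$ gives a value strictly between $\lceil d/2\rceil+1$ and $\lceil2d/3\rceil+1$.

\subsection{Open Questions}

Theorem~\ref{thm:C} does not evaluate $N_d$ everywhere, and Theorem~\ref{thm:B} does not decide its jump points.

\begin{question}
What is $N_d(\gamma)$ on $(\gamma_{r+1},\gamma_r)$ when $r$ is not a prime power?
\end{question}

\begin{question}
What is $\LR(\cH^d_\gamma,\epsilon)$ at a jump point such as $\gamma=\sqrt3/2$?
\end{question}

\section{Proof of Theorem~\ref{thm:cover}}\label{sec:cover}

We enclose the fibers of the map to the nerve in sets that have no high-dimensional cohomology. Deducing such vanishing from a Hessian bound is the method of Andreotti and Frankel \cite{AF}.

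Call a smooth function on $\Sd$ \emph{$j$-concave} if, wherever it is positive, its Hessian is negative definite on a subspace of codimension at most $j$ of the tangent space. For the restriction of a smooth function $F$ on $\R^d$, the Hessian at $w$ is
\begin{equation}\label{eq:hess}
\Hess F=D^2F|_{w^\perp}-\inp{\nabla F}{w}I.
\end{equation}

\begin{lemma}\label{lem:morse}
Let $f\colon\Sd\to Y$ be a continuous map to a finite complex of dimension $k$. Let $\Psi_y(w)$ be continuous on $Y\times\Sd$ and $j$-concave in $w$ for each $y$. If $\Psi_{f(w)}(w)\ge1$ for all $w$, then $k+1\ge d-j$.
\end{lemma}

Linear functions are $0$-concave, so this contains the hemisphere statement of Theorem~\ref{thm:known}.

\begin{proof}
Let $Z=\{(y,w):\Psi_y(w)\ge1\}$, with fiber $Z_y$ over $y$. Any neighborhood of $Z_y$ contains $\{\Psi_y\ge t\}$ for some $t\in(1/2,1)$. Choose a Morse function $\psi$ close to $\Psi_y$ in $C^2$, and a regular value $t'$, such that
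\[
Z_y\subseteq\{\psi>t'\}\subseteq\{\psi\ge t'\}\subseteq\{\Psi_y\ge t\}.
\]
By compactness, if the approximation is close enough, every critical point of $-\psi$ in the last set has index at most $j$. Then $\{\psi\ge t'\}$ has the homotopy type of a complex of dimension at most $j$ \cite[Section 3]{Milnor}. Continuity of \v Cech cohomology gives $\check H^i(Z_y)=0$ for $i>j$.

Consider the Leray spectral sequence of the map of compact spaces $Z\to Y$ \cite[Chapter IV]{Bredon}. Its term $E_2^{s,i}$ is the degree $s$ cohomology of $Y$ in a sheaf with stalks $\check H^i(Z_y)$. This term vanishes if $s>k$ or $i>j$. Hence $\check H^n(Z)=0$ for $n>k+j$. The identity of $\Sd$ factors through $Z$ by $w\mapsto(f(w),w)$, so $d-1\le k+j$.
\end{proof}

\paragraph{Hermite expansion.}
Let $\E h^2\le1$. Extend $h$ to $\R^d\setminus\{0\}$ so that it is constant on rays, and expand it in the standard Gaussian space. Hermite polynomials of degree $n$ correspond isometrically to symmetric $n$-tensors. For a unit vector $w$, the normalized Hermite polynomial in $\inp wx$ corresponds to $w^{\otimes n}$. Therefore
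\[
\cor(h,w)=\sum_{n\text{ odd}}c_nP_n(w),\qquad P_n(w)=\inp{T_n}{w^{\otimes n}},\qquad\sum_n\|T_n\|^2\le1.
\]
Here $T_n$ depends linearly on $h$, and $\|\cdot\|$ is the Frobenius norm. The coefficients of the sign function satisfy $\sum c_n^2t^n=\frac2\pi\arcsin t$, so $c_n^2=O(n^{-3/2})$. All degrees below are odd.

For $\ell\ge0$, let $I_\ell$ be the set of degrees in $[2^\ell,2^{\ell+1})$, and put
\[
G_\ell=\sum_{n\in I_\ell}P_n^2,\qquad
S=\sum_{\ell\ge0}\Big(\sum_{n\in I_\ell}c_n^2\Big)^{1/2}<\infty,\qquad
\theta=\frac{\alpha^2}{2S^2}.
\]
Since $G_\ell(w)\to0$ as $\ell\to\infty$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:block}
\cor(h,w)\ge\alpha\quad\Longrightarrow\quad G_\ell(w)\ge2\theta\ \text{ for some }\ell.
\end{equation}

Let $\rho_n(w)=\|T_n(w,\cdot,\dots,\cdot)\|^2$ and $\rho=\sum_n\rho_n$. Then $\rho(w)=\inp{Rw}w$ for a positive semidefinite matrix $R$ with $\tr R\le1$. At a unit vector $w$ we have $P_n^2\le\rho_n$. For $n\ge3$, the derivatives restricted to $w^\perp$ satisfy
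\begin{equation}\label{eq:derivs}
|dP_n|^2\le2n\rho_n,\qquad\|D^2P_n\|^2\le4n^2\rho_n.
\end{equation}
To see this, complete $w$ to an orthonormal basis with vectors $e_i$. Keep only the entries of $T_n(w,\cdot,\dots,\cdot)$ in which one or two arguments differ from $w$. This gives
\[
\rho_n\ge(n-1)\sum_iT_n(w^{n-1},e_i)^2+\binom{n-1}2\sum_{i,i'}T_n(w^{n-2},e_i,e_{i'})^2.
\]
The two sums equal $|dP_n|^2/n^2$ and $\|D^2P_n\|^2/(n(n-1))^2$, which proves \eqref{eq:derivs}. The second bound would fail for $n=2$.

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Let $f\colon\Sd\to Y$ be the map to the nerve. For $y\in Y$, put $h_y=\sum_iy_ih_i$. Then $\E h_y^2\le1$ and $\cor(h_{f(w)},w)\ge\alpha$.

Fix a smooth convex function $\chi\ge0$ that vanishes exactly on $(-\infty,1]$ and has $\chi(2)=1$. Using the expansion of $h_y$, define
\[
\Psi_y=\sum_\ell\chi(G_\ell/\theta)+\Lambda\,\chi(\rho/\alpha).
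\]
The Hermite tails of the finitely many $h_i$ tend to zero. Thus only a fixed finite set of indices $\ell$ contributes, whatever $y$ is. It follows that $\Psi$ is continuous, and that the Hessian of the sum over $\ell$ has operator norm at most some $K$ independent of $y$ and $w$. Choose $\Lambda>K/\chi'(2)$.

By \eqref{eq:block}, $\Psi_{f(w)}(w)\ge1$. In view of Lemma~\ref{lem:morse}, it remains to show that each $\Psi_y$ is $O(1/\alpha)$-concave.

Fix $w$ with $\Psi_y(w)>0$. Let $V_1\subseteq w^\perp$ consist of the vectors orthogonal to $\nabla\rho(w)$ and to all eigenvectors of $R$ with eigenvalue above $\alpha/2$. Its codimension is at most $1+2/\alpha$. The factor $\chi'(\rho/\alpha)$ is nonzero only if $\rho>\alpha$, so \eqref{eq:hess} gives
\begin{equation}\label{eq:penalty}
\Hess\chi(\rho/\alpha)=\chi'(\rho/\alpha)\,\frac{2R-2\rho I}{\alpha}\le-\chi'(\rho/\alpha)I\qquad\text{on }V_1.
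\end{equation}
If $\rho(w)\ge2\alpha$, the choice of $\Lambda$ makes $\Hess\Psi_y$ negative definite on $V_1$.

Suppose instead that $\rho(w)<2\alpha$, and let $J=\{\ell:G_\ell(w)>\theta\}$. If $J$ is empty, then $\rho(w)>\alpha$ and \eqref{eq:penalty} again suffices. Otherwise $1\le|J|\le2\alpha/\theta$, because $\sum_\ell G_\ell\le\rho$. Let $V_2\subseteq V_1$ be the common kernel of $dP_1$ and the $dG_\ell$ with $\ell\in J$. Write $\beta_\ell=\chi'(G_\ell/\theta)>0$ for $\ell\in J$. By \eqref{eq:hess},
\[
\tfrac12\Hess G_\ell=\sum_{n\in I_\ell}\big(dP_n\otimes dP_n+P_nD^2P_n-nP_n^2I\big).
\]
Together with \eqref{eq:penalty}, this yields
\[
\tfrac\theta2\Hess\Psi_y\le M_1+M_2-\sigma I\qquad\text{on }V_2,
\]
where $\sigma=\sum_{\ell\in J}\beta_\ell2^\ell G_\ell>0$, and the forms $M_1,M_2$ on $w^\perp$ are
\[
M_1=\sum_{\ell\in J\setminus\{0\}}\beta_\ell\sum_{n\in I_\ell}dP_n\otimes dP_n,\qquad
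M_2=\sum_{\ell\in J\setminus\{0\}}\beta_\ell\sum_{n\in I_\ell}P_nD^2P_n.
\]
Use \eqref{eq:derivs}, Cauchy--Schwarz, and the inequalities $\rho<2\alpha$ and $G_\ell>\theta$ to obtain
\[
\tr M_1\le\sum_{\ell\in J}\beta_\ell2^{\ell+2}\rho\le\frac{8\alpha}\theta\,\sigma,\qquad
\|M_2\|\le\sum_{\ell\in J}\beta_\ell2^{\ell+2}\sqrt{G_\ell\rho}\le4\sqrt{\frac{2\alpha}\theta}\,\sigma.
\]
The positive semidefinite form $M_1$ therefore has at most $16\alpha/\theta$ eigenvalues that are at least $\sigma/2$. The form $M_2$ has at most $128\alpha/\theta$ such eigenvalues. On the part of $V_2$ orthogonal to the corresponding eigenvectors, $\Hess\Psi_y$ is negative definite. The total codimension is at most
\[
2+\frac2\alpha+\frac{146\alpha}\theta\le\frac{4+292S^2}{\alpha}.\qedhere
\]
\end{proof}

\section{Learners and covers}\label{sec:framework}

The first two lemmas are the usual translation between learners and covers \cite{CMY,CCMY,margin,source}.

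\begin{lemma}\label{lem:tocover}
Suppose that $\mathcal D$ has an $(\epsilon,L)$-list replicable learner. Let $\xi\mapsto\mu_\xi$ map a compact space into $\mathcal D$, continuously in total variation. Then this space has an open cover $\{U_i\}$ of overlap at most $L$, with hypotheses $h_i$ such that $\loss_{\mu_\xi}(h_i)\le\epsilon$ for all $\xi\in U_i$.
\end{lemma}

\begin{proof}
Take $\delta<1/(L+1)$. Let $U_h$ be the set of $\xi$ for which $h$ is output with probability above $1/(L+1)$. These sets are open and have overlap at most $L$. They cover because $(1-\delta)/L>1/(L+1)$. An output of probability above $\delta$ belongs to the list, so it is accurate. Pass to a finite subcover.
\end{proof}

\begin{lemma}\label{lem:tolearner}
Suppose that a statistic $w(\mu)\in\Sd$ can be estimated to any precision and confidence, with sample size independent of $\mu\in\mathcal D$. Let $\{F_i\}$ be a closed cover of $\Sd$ of overlap at most $L$. Suppose that there are hypotheses $h_i$ and $\eta>0$ such that $\loss_\mu(h_i)\le\epsilon$ whenever $w(\mu)$ is within $\eta$ of $F_i$. Then $\LR(\mathcal D,\epsilon)\le L$.
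\end{lemma}

\begin{proof}
By compactness, we may decrease $\eta$ until each closed ball of radius $\eta$ meets at most $L$ of the sets. Estimate $w(\mu)$ within $\eta$ by a unit vector, and output $h_i$ for the first $F_i$ containing the estimate.
\end{proof}

Both of our constructions use a product of the following maps. A single factor is essentially Shchepin's simplex map, described in \cite[Remark 6.10]{AKV}.

Let $r\ge2$, and let $v_0,\dots,v_r\in\R^r$ be unit vectors with pairwise inner products $-1/r$. Given $x\in\R^r$, choose $i$ maximizing $\inp x{v_i}$. Let $t$ be the gap between the largest and second largest of these inner products, divided by $1+1/r$. Write
\[
x=y+z,\qquad z=tv_i.
\]
This decomposition is continuous, since $t=0$ at a tie. The maximum of $\inp y{v_0},\dots,\inp y{v_r}$ is attained at $i$ and at another index. It is nonnegative because the vertices sum to zero. Thus $y$ lies in a finite union of hyperplanes, and $\inp yz\ge0$.

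For $0\le a\le d/r$, apply this decomposition to the first $a$ blocks of $\R^d=(\R^r)^a\times\R^{d-ar}$, and set $z=0$ on the remaining coordinates. We obtain $w=y+z$, and define $\pi_{r,a}\colon\Sd\to\R^d$ by $\pi_{r,a}(w)=y$. Note that
\begin{equation}\label{eq:yz}
\inp yz\ge0,\qquad|y|^2+|z|^2\le1.
\end{equation}

\begin{lemma}\label{lem:product}
Choose an open neighborhood in $\Sd$ of each fiber of $\pi_{r,a}$. These neighborhoods have a closed refinement covering $\Sd$ with overlap at most $d+1-a$.
\end{lemma}

\begin{proof}
The image of $\pi_{r,a}$ is compact and has dimension at most $d-a$. The map is closed, so the image points whose fibers lie in a given open set form an open set. Refine the resulting cover of the image and take preimages.
\end{proof}

\section{Proof of Theorem~\ref{thm:A}}\label{sec:A}

For the lower bound, apply Lemma~\ref{lem:tocover} to $w\mapsto\mu_w$. The resulting cover satisfies the assumption of Theorem~\ref{thm:cover}. No set of the cover contains an antipodal pair, since $\cor(h,-w)=-\cor(h,w)$. So Theorem~\ref{thm:known} applies too.

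For the upper bound, we construct one hypothesis for each fiber of $\pi_{2,a}$.

\begin{claim}\label{claim:cubic}
There is an absolute constant $c>0$ with the following property. For each $1\le a\le d/2$ and each fiber of $\pi_{2,a}$, some hypothesis $h$ has $\cor(h,w)>2c/a$ throughout that fiber.
\end{claim}

\begin{proof}
Identify each of the $a$ blocks with $\mathbb C$, taking the cube roots of unity as $v_0,v_1,v_2$. Let $x$ be a standard Gaussian vector in $\R^d$. For a small absolute constant $\eta\le1/10$, put
\[
Q(x)=\re\sum_{j=1}^ax_j^3,\qquad\lambda=\frac\eta{\sqrt a},\qquad u(x)=-\sin(\lambda Q(x)).
\]
We first compute correlations in Gaussian space.

Fix $w\in\Sd$ and write $x=gw+x'$, where $g=\inp wx$ is independent of $x'$. The difference
\[
D=Q(x)-Q(x')=3g\re\sum_jw_jx_j^2-3g^2\re\sum_jw_j^2x_j+g^3Q(w)
\]
satisfies $\E D^4=O(1)$. Indeed, both sums have independent centered terms and coefficient vectors of norm at most one, so each of their moments is bounded by an absolute constant. Also $\E Q(x)^2=O(a)$, and hence $\E Q(x')^2=O(a)$. For small $\eta$, it follows that
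\[
\kappa=\E\cos(\lambda Q(x'))\in[1/2,1].
\]

The function $u$ is invariant under rotating any block by $2\pi/3$, and ignores the remaining coordinates. Hence $\E[u(x)g]=0$. In computing the correlation, we may therefore replace $\sign g$ by
\[
\varphi(g)=\sign g-c_1g,\qquad c_1=\sqrt{2/\pi}.
\]
This function is orthogonal to $1,g,g^2$, and $\E[\varphi(g)g^3]=-c_1$. Given $x'$, the difference $D$ is a polynomial in $g$ of degree at most three, with $g^3$-coefficient $Q(w)$. Taylor expansion of $u$ at $x'$ now gives
\begin{equation}\label{eq:sine}
\big|\cor(u,w)-c_1\lambda\kappa Q(w)\big|\le\tfrac12\lambda^2\,\E[D^2|\varphi(g)|]\le K\lambda^2,
\end{equation}
where $K$ is absolute and independent of $\eta$.

Let $w=y+z$ lie in the fiber over $y$. After rotating block $j$ by a cube root of unity, we have $z_j=t$ and $y_j=se^{\pm i\pi/3}$ with $s,t\in[0,1]$. So
\[
\re w_j^3=t^3+\tfrac32t^2s-\tfrac32ts^2-s^3\ge t^3-\tfrac52s^2.
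\]
Summing and using the power mean inequality, we get $Q(w)\ge|z|^3/\sqrt a-\frac52|y|^2$.

Define $h_y(x)=\frac12\big(|y|\sign\inp yx+u(x)\big)$, which takes values in $[-1,1]$. By \eqref{eq:yz}, $\inp yw\ge|y|^2$. Thus $|y|\sign\inp yx$ has correlation at least $\frac2\pi|y|^2$ with $w$. Combining this with \eqref{eq:sine},
\[
2\cor(h_y,w)\ge\Big(\frac2\pi-\frac52c_1\lambda\Big)|y|^2+\frac{c_1\lambda|z|^3}{2\sqrt a}-K\lambda^2
\ge\frac25|y|^2+\frac{\eta|z|^3/3-K\eta^2}{a}.
\]
At least one of $|y|,|z|$ is at least $1/2$, so the right side is at least $(\eta/24-K\eta^2)/a$. Taking $\eta\le1/(48K)$ gives $\cor(h_y,w)\ge3c/a$ with $c=\eta/288$.

Averaging $h_y$ over the Gaussian radius produces a $[-1,1]$-valued function on $\Sd$ with the same correlations. On a nonatomic probability space, the $\{\pm1\}$-valued functions are weak-$*$ dense in the unit ball of $L^\infty$. The functions $\sign\inp w\cdot$ form a compact subset of $L^1$. So some hypothesis matches all these correlations with error less than $c/a$.
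\end{proof}

The direction $w$ can be estimated uniformly, because $\E_{\mu_w}[bx]$ is a fixed positive multiple of $w$. Also, $\cor(h,w)$ is Lipschitz in $w$, uniformly over hypotheses.

Put $a=\min\{\lfloor d/2\rfloor,\lfloor c/\alpha\rfloor\}$. If $a\ge1$, Claim~\ref{claim:cubic} and Lemma~\ref{lem:product} give a closed cover of overlap at most $d+1-a$. Each of its sets has a hypothesis with correlation above $2c/a\ge2\alpha$ on that set, and hence at least $\alpha$ on a neighborhood. Lemma~\ref{lem:tolearner} gives the upper bound. If $a=0$, apply that lemma to a fine cover of overlap $d$, using linear classifiers. \qed

\section{Proof of Theorem~\ref{thm:B}}\label{sec:B}

\subsection{The upper bound}

As in \cite{margin}, we estimate a large-margin direction and round it. Take a closed cover $\{F_i\}$ attaining $N_d(\gamma)$, with all diameters at most $2\bar\gamma<2\gamma$. Put $\eta=(\gamma-\bar\gamma)/3$. For $\mu\in\cH^d_\gamma$, let $v(\mu)$ minimize
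\[
\E_\mu(\gamma-b\inp vx)_++\epsilon\eta|v|^2
\]
over the unit ball. The minimum is at most $\epsilon\eta$. By Markov's inequality, $b\inp{v(\mu)}x>\gamma-\eta$ with probability at least $1-\epsilon$. Hence $|v(\mu)|>\gamma-\eta$, and the same margin bound holds for $w(\mu)=v(\mu)/|v(\mu)|$.

The objective is strongly convex and is an average of bounded, uniformly Lipschitz functions of $v$. Uniform convergence on the ball therefore shows that empirical minimization estimates $w(\mu)$, with sample size independent of $\mu$.

Let $h_i(x)$ be the sign of the midpoint of the smallest interval containing $\{\inp ux:u\in F_i\}$. This interval has length at most $2\bar\gamma$. If $u\in F_i$ is within $\eta$ of $w(\mu)$, then $b\inp ux>\gamma-2\eta>\bar\gamma$ with probability at least $1-\epsilon$. In that event $h_i(x)=b$. Lemma~\ref{lem:tolearner} completes the upper bound.

\subsection{From fixed points to a continuous selection}

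The next lemma adapts Dold's fiberwise fixed point construction \cite{Dold} and the stable-range approach to sections (see \cite{KW}).

\begin{lemma}\label{lem:selection}
Let $k\ge2$, and let $X$ be a finite simplicial complex of dimension at most $2k-1$. Let $E$ be a finite complex. To each closed simplex $\sigma$ of $X$ assign a nonempty $(k-1)$-connected subcomplex $E_\sigma\subseteq E$, with $E_\sigma\subseteq E_\tau$ whenever $\sigma\subseteq\tau$. Let $B=[-2,2]^n$ and $\delta\in(0,1)$. Suppose that continuous maps
\[
T\colon X\times B\to[-1,1]^n,\qquad g\colon X\times B\to E
\]
satisfy $g(w,v)\in E_\sigma$ whenever $w\in\sigma$ and $\|v-T(w,v)\|_\infty\le\delta$. Then there is a continuous $s\colon X\to E$ with $s(\sigma)\subseteq E_\sigma$ for every $\sigma$.
\end{lemma}

\begin{proof}
Regard the join $\partial B*E$ as the quotient of $B\times E$ that collapses $\{v\}\times E$ for each $v\in\partial B$. Let $\cM(E)$ be the space of maps $B\to\partial B*E$ that restrict to the inclusion on $\partial B$. There is a natural embedding
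\[
\iota\colon E\to\cM(E),\qquad\iota(e)(v)=[v,e].
\]
Choose $e_0\in E_\sigma$. Collapsing the contractible subcomplex $B\times\{e_0\}$ is a homotopy equivalence from $\partial B*E_\sigma$ to the reduced suspension $\Sigma^nE_\sigma$. It identifies $\cM(E_\sigma)$, up to weak equivalence, with the $n$-fold loop space of $\Sigma^nE_\sigma$. Under this identification $\iota$ is the suspension map. By Freudenthal's theorem \cite[Corollary 4.24]{Hatcher}, it is an isomorphism on $\pi_i$ for $i<2k-1$ and is onto for $i=2k-1$. Thus the pair $(\cM(E_\sigma),E_\sigma)$ is $(2k-1)$-connected.

Abbreviate $T(w,v)$ by $T$. Let $p$ be the gauge of $v-T$ with respect to the convex body $B-T$, and put
\[
\beta(w,v)=T+\frac{v-T}{\max\{p,\delta/3\}}\in B.
\]
This map is continuous, and $\beta(w,v)=v$ for $v\in\partial B$. Since $p\ge\|v-T\|_\infty/3$, we have $\beta(w,v)\in\partial B$ whenever $\|v-T\|_\infty\ge\delta$. Therefore
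\[
\hat s(w)(v)=[\beta(w,v),g(w,v)]
\]
defines a map $\hat s\colon X\to\cM(E)$. It sends $\sigma$ into $\cM(E_\sigma)$, because either $g(w,v)\in E_\sigma$ or the second coordinate has been collapsed.

We construct $s$, together with a homotopy from $\hat s$ to $\iota s$, by induction over the skeleta of $X$. Over $\sigma$, the homotopy is required to stay in $\cM(E_\sigma)$. Given these data on $\partial\sigma$, the homotopy and $\hat s|_\sigma$ form a disk in $\cM(E_\sigma)$ with boundary in $E_\sigma$. Its dimension is at most $2k-1$, so it deforms into $E_\sigma$ relative to its boundary. This extends both $s$ and the homotopy over $\sigma$.
\end{proof}

\subsection{The lower bound}

Let $L=\LR(\cH^d_\gamma,\epsilon)$ and $k=L-1$. Since $N_d\le d$, we may assume $L<d$. Theorem~\ref{thm:oldmargin} gives $k\ge d/2$. Consequently,
\begin{equation}\label{eq:stable}
k\ge2\qquad\text{and}\qquad\dim\Sd\le2k-1.
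\end{equation}

\paragraph{The weak learner.}
Put $\eta=(\gamma'-\gamma)/4$, and fix a finite $\eta$-net $W=-W$ of $\Sd$. Let $\Delta$ be the compact set of probability vectors $\nu$ on $W$ that are supported in some cap $\{z:\inp wz\ge\gamma\}$. Each $\nu\in\Delta$ defines a realizable distribution: draw $z$ from $\nu$, then return $(z,1)$ or $(-z,-1)$ with equal probability. The loss of $h$ on this distribution is $(1-\inp{\bar h}\nu)/2$, where $\bar h_z=(h(z)-h(-z))/2$.

Apply Lemma~\ref{lem:tocover}, and let $f\colon\Delta\to Y$ be the map to the nerve, so that $\dim Y\le k$. Define $H\colon Y\to[-1,1]^W$ by $H(y)=\sum_iy_i\bar h_i$. Then
\begin{equation}\label{eq:weak}
H(y)_{-z}=-H(y)_z,\qquad\inp{H(f(\nu))}\nu\ge\alpha.
\end{equation}

\paragraph{The boosting update.}
We use exponential weights, as in AdaBoost \cite{FS}. For $w\in\Sd$, $v\in[-2,2]^W$, and a large $\lambda>0$, let
\[
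\omega_z=(\inp wz-\gamma)_+\,e^{-\lambda v_z}.
\]
Some weight is positive because $1-\eta>\gamma$. Normalizing gives a continuous map $(w,v)\mapsto\nu(w,v)\in\Delta$. Put $g=f\circ\nu$ and $T=H\circ g$.

\begin{claim}\label{claim:boost}
If $\lambda$ is large enough and $\|v-T(w,v)\|_\infty\le\alpha/5$, then $T(w,v)_z>\alpha/5$ for every $z\in W$ with $\inp wz\ge\gamma+\eta$.
\end{claim}

\begin{proof}
By \eqref{eq:weak}, $\sum_z\omega_z(T_z-\alpha)\ge0$. A positive term has $v_z>4\alpha/5$, so the positive terms total at most $|W|e^{-4\lambda\alpha/5}$. A point violating the claim has $v_z\le2\alpha/5$, and contributes at most $-\frac45\alpha\eta e^{-2\lambda\alpha/5}$. This is impossible once $\lambda$ is large in terms of $|W|$, $\alpha$, and $\eta$.
\end{proof}

\paragraph{The cover.}
Subdivide $Y$ until every coordinate of $H$ varies by less than $\alpha/5$ on each simplex. For each vertex $i$ of the subdivision, let
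\[
A_i=\{w\in\Sd:H(i)_z>0\text{ for all }z\in W\text{ with }\inp wz\ge\gamma+\eta\}.
\]
This set has diameter at most $2\gamma+4\eta$. Otherwise, take $w,w'\in A_i$ farther apart than this, and take $z\in W$ within $\eta$ of $(w-w')/|w-w'|$. Both $\inp wz$ and $\inp{w'}{-z}$ are at least $\gamma+\eta$. So $H(i)_z$ and $H(i)_{-z}$ are both positive, contrary to \eqref{eq:weak}.

Triangulate $\Sd$ by simplices of diameter less than $\eta$. Let $E$ be the $k$-skeleton of the full simplex on the vertices of $Y$. Let $E_\sigma$ be its induced subcomplex on $\{i:A_i\cap\sigma\ne\emptyset\}$.

If $\|v-T(w,v)\|_\infty\le\alpha/5$, then Claim~\ref{claim:boost} gives $w\in A_i$ for every vertex $i$ of the simplex carrying $g(w,v)$. Hence $g(w,v)\in E_\sigma$ whenever $w\in\sigma$. By Brouwer's theorem such a $v$ exists for each $w$, so $E_\sigma$ is nonempty. As the $k$-skeleton of a simplex, it is $(k-1)$-connected.

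By \eqref{eq:stable} and Lemma~\ref{lem:selection}, there is a map $s\colon\Sd\to E$ with $s(\sigma)\subseteq E_\sigma$. Let $F_i$ be the set on which the $i$th barycentric coordinate of $s$ is at least $1/L$. At most $L$ coordinates are nonzero at any point, so these closed sets cover $\Sd$ with overlap at most $L$. Each $F_i$ lies within $\eta$ of $A_i$, and has diameter at most $2\gamma+6\eta<2\gamma'$. Thus $N_d(\gamma')\le L$. \qed

\section{Proof of Theorem~\ref{thm:C}}\label{sec:C}

For the upper bound, take $a=\lfloor d/r\rfloor$. If $w=y+z$ and $w'=y+z'$ lie in one fiber of $\pi_{r,a}$, then \eqref{eq:yz} gives
\[
\inp w{w'}\ge\inp z{z'}\ge-\frac1r\sum_{j=1}^a|z_j||z_j'|\ge-\frac1r.
\]
So each fiber has diameter at most $\sqrt{2+2/r}=2\gamma_{r+1}<2\gamma$. Lemma~\ref{lem:product} gives $N_d(\gamma)\le d+1-a$, and Theorem~\ref{thm:B} applies.

The lower bound follows from a coincidence lemma. Its proof uses the method of elementary abelian $p$-groups (see \cite{Volovikov}). The treatment of the top dimension follows an idea used for involutions in \cite{STV}.

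\begin{lemma}\label{lem:coincidence}
Let $q$ be a prime power, and let $F_1,\dots,F_m$ be a closed cover of $\Sd$ of overlap $k+1\le d-1$. If $qk<(q-1)d$, then some $F_i$ has a subset of at most $q$ points whose convex hull contains the origin.
\end{lemma}

\begin{proof}
Let $G$ be the elementary abelian $p$-group of order $q$. All chains and cohomology have coefficients in $\mathbb F_p$. Let $B$ be the unit ball of $\R^d$. The group $G$ permutes the coordinates of $B^G$ and preserves
\[
S=\Big\{x\in B^G:\sum_gx_g=0,\ \sum_g|x_g|^2=1\Big\}.
\]
This is a sphere of dimension $N=(q-1)d-1\ge qk$.

Let $K_i\subseteq B$ be the cone over $F_i$. If the lemma fails, then $S$ misses every $K_i^G$. Choose $\eta\in(0,1)$ such that $S$ is at distance more than $2\eta$ from all these sets, in the maximum metric on $B^G$.

\emph{A chain map on the ball.}
Let $B_0$ be the central ball of radius $\eta$. Triangulate $B$ with $B_0$ as a subcomplex and with simplices of diameter less than $\eta$. Take the triangulation so fine that every simplex of the closed shell outside $B_0$ meets at most $k+1$ of the $K_i$. Label each vertex of the shell by a cone containing it. This gives a simplicial map $\phi$ from the shell to the $k$-skeleton $Y$ of the simplex on $\{1,\dots,m\}$.

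Since $k<d-1$, the restriction of $\phi$ to $\partial B_0$ is zero on reduced homology. Over a field, it therefore has the form $\partial t+t\partial$ on augmented chains. Extend $t$ by zero to the other simplices of $B_0$, and define $\phi$ on $B_0$ by the same formula. We obtain an augmentation-preserving chain map $\phi\colon C_*(B)\to C_*(Y)$. If the label $i$ occurs in $\phi(\sigma)$, then all of $\sigma$ lies within $\eta$ of $K_i$. For $\sigma\subseteq B_0$, this holds because $0\in K_i$.

Let $P\subseteq B^G$ be the union of the closed product cells that meet $S$. Let $Z\subseteq Y^G$ be the union of the product cells whose factors have no common vertex. Then $\dim Z\le qk\le N$, and $G$ fixes no point of $Z$. By the choice of $\eta$, the tensor power $\phi^{\otimes G}$ restricts to an equivariant chain map $C_*(P)\to C_*(Z)$. It preserves augmentations, so $Z$ is nonempty.

The induced map $\widetilde H^N(Z)\to\widetilde H^N(P)\to\widetilde H^N(S)$ is zero. Indeed, an $N$-cochain on $Z$ extends to a cocycle on $Y^G$, since $\dim Y^G\le N$. Its pullback is a cocycle on the contractible space $B^G$.

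\emph{The contradiction.}
For a $G$-complex $X$, let $\widetilde H_G^*(X)$ be the hypercohomology of $G$ with coefficients in the augmented cochain complex of $X$. There are a spectral sequence and an exact sequence
\[
H^s(G;\widetilde H^n(X))\Longrightarrow\widetilde H_G^{s+n}(X),\qquad
\widetilde H_G^{i-1}(X)\to H^i(G)\to H_G^i(X).
\]
Both are natural for equivariant chain maps that preserve augmentations.

The spectral sequence of $Z$ has no rows above $N$, and that of $S$ has only row $N$. Hence the induced map $\widetilde H_G^*(Z)\to\widetilde H_G^*(S)$ is determined by the map on row $N$, and is zero. The connecting map $\widetilde H_G^{i-1}(Z)\to H^i(G)$ factors through it. So $H^*(G)\to H_G^*(Z)$ is injective.

Borel's localization theorem states that, for an elementary abelian $p$-group acting on a finite complex, this injectivity implies a fixed point \cite[Chapter IV, Section 1]{Hsiang}. The complex $Z$ has none.
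\end{proof}

Among at most $q$ unit vectors whose convex hull contains the origin, two have inner product at most $-1/(q-1)$. Otherwise a convex relation $\sum t_iu_i=0$ would give
\[
0=\Big|\sum_it_iu_i\Big|^2>\sum_it_i^2-\frac{1-\sum_it_i^2}{q-1}\ge0.
\]
These two vectors are at distance at least $2\gamma_q$.

Apply Lemma~\ref{lem:coincidence} to a cover attaining $N_d(\gamma_q)$. Either its overlap is $d$, or $q(N_d(\gamma_q)-1)\ge(q-1)d$. Therefore
\[
N_d(\gamma_q)\ge\min\{d,\,d+1-\lfloor d/q\rfloor\}.
\]
Theorem~\ref{thm:B} with $\gamma'=\gamma_q$ completes the proof of Theorem~\ref{thm:C}. \qed

\end{document}
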